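# Nonparametric Importance Sampling at the Minimax Rate for Discontinuous Integrands

Claude

*Autonomous unpublished manuscript*

*Extended Abstract.* Nonparametric importance sampling learns its proposal from evaluations of the integrand. Zhang and Neddermeyer obtained a mean square error of order $N^{-(d+8)/(d+4)}$ from $N$ evaluations of a smooth non-negative integrand in $d$ dimensions. We replace their density estimate by a nested sequence of brackets, each fitted to a sample drawn from the gap of its predecessor. The resulting estimator is unbiased, and we bound its mean square error for every $N$ in terms of $L^1$ bracketing entropy. Entropy of order $\varepsilon^{-1/\alpha}$ gives the rate $N^{-1-2\alpha}$ for $\alpha<1/2$, $N^{-2}(\log N)^3$ for $\alpha=1/2$, and $N^{-2}$ for $\alpha>1/2$. None of these can be improved in general.

For integrands on $\mathbb R^d$ with $s$ derivatives between unknown hypersurfaces of the same smoothness, the rate is $N^{-\min(2,\,1+2s/d)}$, with a logarithmic factor if $d=2s$. Apart from that factor it is minimax optimal among all randomized methods. For $s\ge2$ it is faster than the earlier rate in every dimension. The integrand may jump, change sign and have unbounded support, and the hypersurfaces may cross or touch. Thus for $d>2s$ Bakhvalov's optimal rate for smooth integrands survives unknown discontinuities. If $d\ge 2$, every method with nodes chosen in advance loses a power of $N$. We also treat self-normalized estimation and unimodal integrands, and give a polynomial-time version.

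## 1. INTRODUCTION

Let $p$ be a probability density on $\mathbb R^d$ and $\varphi$ a real function. Importance sampling (IS) estimates
$$I_\varphi=\int f(x)\,dx,\qquad f=\varphi p,$$
by averaging $f/q$ over draws from a proposal density $q$. The variance is least for $q\propto|f|$, and this choice has zero variance if $\varphi\ge0$. Since this density is unavailable, nonparametric importance sampling (NIS) spends part of its $N$ evaluations of $f$ on learning a proposal.

Zhang (1996) used a kernel estimator and obtained a mean square error (MSE) of order $N^{-(d+8)/(d+4)}$. Neddermeyer (2009, Theorem 1 and Corollary 2) obtained this rate with a frequency polygon, for $\varphi\geq0$ and with $\varphi$ and $p$ three times differentiable on the support of $f$. His self-normalized estimator has the rate $N^{-1}$. More recent analyses of kernel proposals include Delyon and Portier (2021) and Aeckerle-Willems et al. (2026).

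Faster rates are known if $f$ has $s$ bounded derivatives on a whole cube. The optimal MSE is then of order $N^{-1-2s/d}$ (Bakhvalov 1959; Novak 1988). It is attained by control variates and by higher-order stratification (Chopin and Gerber 2024). Plaskota et al. (2023) improve its constant by adaptation when $d=1$. Holzmüller and Bach (2025) study smooth log-densities, and Bandoni et al. (2026) study kernel quadrature of smooth functions on unbounded domains.

The integrands met in IS often contain indicators, payoffs or truncated densities, and then these results do not apply. Randomized quasi-Monte Carlo (He and Wang 2015) and adaptive stratification (Pettersson and Krumscheid 2022) tolerate jumps but do not exploit higher smoothness of the jump surface. Preintegration (Griewank et al. 2018) exploits it, but needs access to a function that defines the surface and is monotone in one variable.

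Closest to our approach are adaptive methods for monotone functions (Papageorgiou 1993), convex functions (Katscher et al. 1996) and volumes of convex bodies (Cornelissen et al. 2025). In those problems the observed values give guaranteed upper and lower bounds on $f$, so that sampling can be confined to the gap. For a piecewise smooth function no narrow bounds can be guaranteed, because a thin piece may lie anywhere between the nodes.

This article shows that guaranteed bounds are unnecessary. We fit upper and lower bounds that are allowed to be wrong, sample in the gap, and fit narrower bounds inside it. Coarse bounds are chosen from a short list, so they are rarely wrong. Fine bounds are wrong more often, but only inside a small gap. This gives one MSE bound for all classes of finite bracketing entropy, and from it the minimax rate for piecewise smooth integrands. To our knowledge both results are new.

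Several ingredients are borrowed. They are chaining with brackets (Ossiander 1987), the error bound for a hypothesis that fits all observations (Blumer et al. 1987), multilevel allocation (Heinrich 2001), and mixture proposals with a control variate (Owen and Zhou 2000). The lower bounds use Bakhvalov's averaging argument.

Section 2 presents the algorithm with upper and lower bounds, and Section 3 treats unnormalized densities. Section 4 discusses parameters and computation. Section 5 gives examples. The main proofs are in the appendices.

## 2. NONPARAMETRIC IMPORTANCE SAMPLING WITH BRACKETS

Cost is measured by the number of evaluations of $f$. Other operations are counted in Section 4.

A *bracket* $B=[l,u]$ is a pair of integrable functions $l\le u$. Its *width* is $|B|=\int(u-l)$, and it *contains* $f$ if $l\le f\le u$ almost everywhere. The algorithm takes a trial density $q_0$ and finite, possibly empty, lists of brackets $\mathcal B_2,\mathcal B_3,\dots$ with
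$$\#\mathcal B_j\le\exp(2^j).\tag{1}$$
For $N\ge2$ put $M=\lfloor N/2\rfloor$ and $J=\lfloor\log_2N\rfloor$. Choose positive weights $a_0,\dots,a_J$ with sum one, and let $n_j=\lfloor a_jM\rfloor$.

The algorithm constructs brackets $B_j=[l_j,u_j]$ for $1\le j\le J$. Each determines a density and a clipping operator,
$$q_j=\frac{u_j-l_j}{|B_j|},\qquad T_jg=\min\{u_j,\max\{l_j,g\}\}.$$
If $|B_j|=0$ we set $q_j=q_0$.

---

**Algorithm 1 – Importance Sampling with Nested Brackets**

*Step 1: Learning the proposal*

- Draw $n_0$ points from $q_0$. Let $\hat K$ be the largest observed value of $|f|/q_0$, or zero if $n_0=0$. Set $B_1=[-\hat Kq_0,\hat Kq_0]$.
- **For $j=1,\dots,J-1$:** Draw $n_j$ independent points from $q_j$. Among the brackets $[l,u]\in\mathcal B_{j+1}$ with $l\le f\le u$ at all these points, select the first of least width, and set $B_{j+1}=[T_jl,T_ju]$. If there is none, set $B_{j+1}=B_j$.
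- Put $\hat f=(l_J+u_J)/2$ and $\hat q=\sum_{j=0}^Ja_jq_j$.

*Step 2: Estimating the integral*

- Draw $x^1,\dots,x^{N-M}$ independently from $\hat q$ and return
$$\hat I_\varphi=\int\hat f+\frac1{N-M}\sum_{i=1}^{N-M}\frac{f(x^i)-\hat f(x^i)}{\hat q(x^i)}.$$

---

At most $N$ evaluations are used. The brackets $B_j$ need not contain $f$.

**Assumption 1** The integrand $f$ vanishes almost everywhere on $\{q_0=0\}$, and $\int f^2/q_0<\infty$.

Let $W_1,\dots,W_N$ be independent copies of $|f(X)|/q_0(X)$ with $X\sim q_0$, and put $K_N^2=\mathbf E[\max_iW_i^2]$. This is finite, and $K_N\le K$ if $|f|\le Kq_0$. Define $w_0=w_1=2K_N$ and, for $j\ge2$,
$$w_j=\min\bigl(\{2K_N\}\cup\{|B|:B\in\mathcal B_j\text{ contains }f\}\bigr).$$

**Theorem 1.** *Under Assumption 1 the estimator $\hat I_\varphi$ is unbiased, and for every $N\ge2$*
$$\mathbf E[(\hat I_\varphi-I_\varphi)^2]\le\frac{15}{N^2}\sum_{j=0}^J\frac{2^jw_j^2}{a_j^2}.$$

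*Proof.* See Appendix A.

From now on we use the weights
$$a_j\propto(j+1)^{-2}+(J+1-j)^{-2}+(J+1)^{-1}.\tag{2}$$

**Assumption 2** There are $\alpha>0$, $A>0$ and $j_0\ge2$ such that, for $j_0\le j\le J$, some bracket in $\mathcal B_j$ of width at most $A2^{-\alpha j}$ contains $f$.

Suppose a class can be covered, for each $\varepsilon>0$, by at most $\exp\{(A/\varepsilon)^{1/\alpha}\}$ brackets of width at most $\varepsilon$. The covers for $\varepsilon=A2^{-\alpha j}$ then satisfy (1), and Assumption 2 holds for every member of the class. Write
$$\rho_N(\alpha)=\begin{cases}N^{-1-2\alpha},&\alpha<1/2,\\ N^{-2}(\log N)^3,&\alpha=1/2,\\ N^{-2},&\alpha>1/2.\end{cases}$$

**Corollary 2.** *Under Assumptions 1 and 2,*
$$\mathbf E[(\hat I_\varphi-I_\varphi)^2]\le C\{A^2\rho_N(\alpha)+K_N^2N^{-2}\},$$
*where $C$ depends only on $\alpha$ and $j_0$.*

*Proof.* See Appendix A.

We now turn to piecewise smooth integrands, using a model similar to that of Imaizumi and Fukumizu (2019). For $s>0$ and a function $g$ on a unit cube, let $\|g\|_s$ be the Hölder norm. It is the largest supremum norm of the partial derivatives of order at most $\lceil s\rceil-1$, plus the largest Hölder constant, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Write $x_{-e}$ for $x$ without its $e$th coordinate.

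Fix $s,\beta>0$, an integer $k\ge1$, a number $L\ge1$, and numbers $m_z\ge0$ for $z\in\mathbb Z^d$. Let $\mathcal P$ be the class of integrable $f$ that satisfy the following condition.

**Assumption 3** For every $z\in\mathbb Z^d$ there are sets
$$S_i=\{x\in[0,1)^d:x_{e_i}\le\psi_i(x_{-e_i})\},\qquad \|\psi_i\|_\beta\le L,\qquad i=1,\dots,k,$$
and functions $g_\sigma$, $\sigma\in\{0,1\}^k$, with $\|g_\sigma\|_s\le m_z$, such that for almost all $x\in[0,1)^d$
$$f(z+x)=g_{\sigma(x)}(x),\qquad\sigma(x)=(\mathbf 1_{S_1}(x),\dots,\mathbf 1_{S_k}(x)).$$

The directions $e_i$ and the functions $\psi_i$ and $g_\sigma$ may depend on $z$, and all are unknown. For $d=1$ the $\psi_i$ are constants. There is no lower bound on the size of a jump, the thickness of a piece or the angle between two boundaries. Put
$$\alpha=\min\Bigl\{\frac sd,\frac\beta{d-1}\Bigr\},\qquad\Lambda=\Bigl(\sum_zm_z^{1/(1+\alpha)}\Bigr)^{1+\alpha},\tag{3}$$
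with $\alpha=s$ if $d=1$.

**Theorem 3.** *Let $0<\Lambda<\infty$, and let $q_0$ be proportional to $m_z$ on $z+[0,1)^d$. There are lists satisfying (1) such that for all $N\ge2$*
$$\sup_{f\in\mathcal P}\mathbf E[(\hat I_\varphi-I_\varphi)^2]\le C\Lambda^2\rho_N(\alpha),$$
*where $C$ depends only on $d,s,\beta,k,L$.*

*Proof.* See Appendix A.

With three derivatives, as in Neddermeyer (2009), and $\beta=3$, the rate is $N^{-2}$ for $d\le5$, $N^{-2}(\log N)^3$ for $d=6$, and $N^{-1-6/d}$ for $d\ge7$. This is faster than $N^{-(d+8)/(d+4)}=N^{-1-4/(d+4)}$ in every dimension, and so is the rate for $s=\beta=2$.

The two sets of hypotheses are not nested. The algorithm analyzed by Neddermeyer is given level sets of $f$, whereas ours finds the support itself. If $f=g\mathbf 1_S$ with $g\in\mathcal P$ and $S$ known, Theorem 3 holds for an arbitrary measurable $S$, since we may multiply all brackets by $\mathbf 1_S$.

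The tail conditions also differ. At the optimal bin width $h$, his Assumptions 3, 4a and 5a imply $\int_{\{f<h\}}f=o(h^{(d+8)/2})$. Summing over dyadic values of $h$ shows that $\{f>0\}$ has finite volume. Theorem 3 allows Gaussian tails, and also polynomial tails $m_z=(1+|z|)^{-b}$ with $b>d(1+\alpha)$.

Next we show that the bounds are sharp. Let $R_N(\mathcal F)$ be the infimum of the worst-case MSE over $\mathcal F$, taken over all randomized methods that use at most $N$ evaluations. These methods may be adaptive, nonlinear and biased. Let $R_N^{\mathrm{non}}(\mathcal F)$ be the same infimum over methods whose nodes are chosen independently of $f$.

**Theorem 4.** *Let $\alpha$ and $\Lambda$ be as in (3), and let $\bar m=\sup_zm_z$. There is $c=c(d,s,\beta)>0$ such that:*

*(a) $\liminf_{N\to\infty}N^{1+2\alpha}R_N(\mathcal P)\ge c\Lambda^2$, also when $\Lambda=\infty$.*

*(b) If $k\ge2$, then $R_N(\mathcal P)\ge c\,\bar m^2N^{-2}$.*

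*(c) If $d\ge2$, then $R_N^{\mathrm{non}}(\mathcal P)\ge c\,\bar m^2N^{-1-\beta/(\beta+d-1)}$.*

*(d) There is a class $\mathcal G$ of indicator functions on $[0,3]$ that satisfies Assumption 2 with exponent $1/2$, with lists and constants independent of $f$ and $N$, and has $R_N(\mathcal G)\ge cN^{-2}(\log N)^3$ for $N\ge4$.*

*All four bounds hold already for the non-negative members of these classes.*

*Proof.* See Appendix A.

For $k\ge2$ and $\alpha\ne1/2$, Theorem 3 therefore gives the exact minimax rate. For $\alpha<1/2$ its dependence on the tails is also sharp, and $\Lambda<\infty$ is necessary for that rate. Parts (a), (b) and (d) show that no case of Corollary 2 can be improved.

Part (c) covers randomized quasi-Monte Carlo, fixed stratification, and control variates fitted on nodes chosen in advance. For $s=\beta$ and $d\ge2$, all of them are slower than Algorithm 1 by a power of $N$. Bounds of this type are familiar from the estimation of areas in images (Korostelev and Tsybakov 1993).

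## 3. SELF-NORMALIZED IMPORTANCE SAMPLING WITH BRACKETS

Suppose that only $\tilde p=Zp$ can be evaluated, with $Z>0$ unknown, and that a bound $|I_\varphi|\le b$ is available. Following Rainforth et al. (2020), we estimate numerator and denominator separately.

---

**Algorithm 2 – Self-Normalized Version**

- Run Algorithm 1 independently on $\varphi\tilde p$ and on $\tilde p$, with results $\hat Y$ and $\hat Z$.
- Return the ratio $\hat Y/\hat Z$ clipped to $[-b,b]$, or zero if $\hat Z\le0$. Call the result $\hat I^{\mathrm S}_\varphi$.

---

**Corollary 5.** *In the setting of Theorem 3, if $\varphi\tilde p$ and $\tilde p$ belong to $\mathcal P$, then*
$$\mathbf E[(\hat I^{\mathrm S}_\varphi-I_\varphi)^2]\le C(1+b^2)Z^{-2}\Lambda^2\rho_N(\alpha).$$

*Proof.* On $\{\hat Z\ge Z/2\}$ the error is at most $2|\hat Y-I_\varphi\hat Z|/Z$, and $\hat Y-I_\varphi\hat Z$ has mean zero. The complementary event has probability at most $4\operatorname{Var}[\hat Z]/Z^2$, and there the error is at most $2b$. Hence the MSE is at most $(4\operatorname{Var}[\hat Y]+20b^2\operatorname{Var}[\hat Z])/Z^2$. Now apply Theorem 3. ∎

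## 4. APPLYING THE METHOD

### 4.1 Choice of Parameters

(i) The trial density enters the bounds only through $K_N$. Any $q_0$ for which $f/q_0$ is bounded gives the same rate.

(ii) The weights (2) do not depend on $\alpha$, and there is no bin width to select. The bound in the proof is inversely proportional to $M(N-M)$, which is why half of the budget goes to each step.

(iii) The class need not be known. Given countably many sequences of lists $(\mathcal B^{(i)}_j)_j$ satisfying (1), put $\mathcal B_j=\bigcup_{i\le j}\mathcal B^{(i)}_{j-1}$ for $j\ge3$. Then $\#\mathcal B_j\le j\exp(2^{j-1})\le\exp(2^j)$. Assumption 2 is inherited from each sequence, with the same $\alpha$ and with different $A$ and $j_0$. For fixed $(m_z)$, one algorithm thus attains the rate of Theorem 3 for all $k$, all $L$, and all rational $s,\beta$ with $\Lambda<\infty$.

(iv) If $d\le2s$ and $f$ happens to be smooth, Bakhvalov's rate is faster than $\rho_N(\alpha)$. A preliminary test recovers it. Let $\mathcal P_0$ be the class $\mathcal P$ with $m_0=1$ and all other $m_z=0$. Piecewise polynomial interpolation at $N$ nodes, followed by clipping, gives a function $|g|\le1$ with $\sup|f-g|\le\delta=CN^{-s/d}$ whenever $\|f\|_s\le1$ on the cube (Novak 1988).

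Check whether $|f-g|\le\delta$ at $N$ uniform points. If so, return $\int g$ plus the average of $f-g$ at $N$ new uniform points. Otherwise run Algorithm 1. If $\pi$ is the volume of $\{|f-g|>\delta\}$, the first branch contributes at most
$$(1-\pi)^N(\delta^2+4\pi)/N\le\delta^2/N+4/N^2$$
to the MSE. So the rate on $\mathcal P_0$ is still $\rho_N(\alpha)$. If $\|f\|_s\le1$, then $\pi=0$ and the MSE is at most $\delta^2/N=\mathcal O(N^{-1-2s/d})$.

### 4.2 Implementation with Histograms

A direct search through $\mathcal B_J$ may take exponential time. At a logarithmic cost in accuracy, the search can be split into small independent problems.

**Theorem 6.** *For the class $\mathcal P_0$ with $\beta=s$, the lists can be chosen so that all brackets and proposals are histograms, Algorithm 1 takes $\mathcal O(N^\kappa)$ arithmetic operations, and*
$$\sup_{f\in\mathcal P_0}\mathbf E[(\hat I_\varphi-I_\varphi)^2]\le C(\log N)^{2s/d}\rho_N(s/d).$$
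*Here $\kappa$ and $C$ depend only on $d,s,k,L$.*

*Proof.* See Appendix B.

The exponent $\kappa$ is large. The gain over the frequency polygon is in evaluations of $f$, and we claim none in computing time.

## 5. EXAMPLES

**Example 1.** Let $p$ be Gaussian. Divide $\mathbb R^d$ by finitely many hyperplanes and boundaries of bounded $C^3$ domains. On each Boolean combination of these half-spaces and domains, let $\varphi$ agree with a $C^3$ function on $\mathbb R^d$ whose derivatives up to order three grow at most exponentially.

Each compact boundary is covered by finitely many boxes in which it is a graph, and the faces of a box are graphs of constants. Hence Assumption 3 holds with $s=\beta=3$ and $\Lambda<\infty$, and the MSE is $\mathcal O(\rho_N(3/d))$.

The three test problems in Section 5 of Neddermeyer (2009) have flat boundaries and infinitely smooth, rapidly decaying pieces. For them we may take $\alpha>1/2$, which gives $\mathcal O(N^{-2})$ in every dimension.

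**Example 2.** Smoothness can be dropped altogether. For $d\ge2$ let $\mathcal U$ consist of the functions $f:[0,1]^d\to[0,1]$ that are unimodal in the sense that every set $\{f\ge t\}$ is convex. Such a function may have infinitely many jump surfaces.

**Corollary 7.** *With uniform $q_0$ and suitable lists, Algorithm 1 has MSE $\mathcal O(\rho_N(2/(d+1)))$ uniformly on $\mathcal U$. For $d\ge4$, $R_N(\mathcal U)$ is of exact order $N^{-1-4/(d+1)}$.*

*Proof.* See Appendix A.

Thus unimodality alone gives a faster rate than $N^{-1-4/(d+4)}$.

## 6. CONCLUDING REMARKS

A proposal that approximates $|f|$ samples where the integrand is large. The mixture used here samples where the integrand is uncertain at each of $J$ resolutions. Its coarse components keep the variance small when the fine brackets are wrong.

Two questions remain open. For the class $\mathcal P$ with $\alpha=1/2$, our upper and lower bounds differ by $(\log N)^3$, and Theorem 4(d) shows that the entropy bound alone cannot close this gap. We also do not know whether the rate of Theorem 3 can be attained in nearly linear time.

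## APPENDIX A

**Proof of Theorem 1.** Put $f_0=f$, $f_j=T_jf$ for $1\le j\le J$, and $f_{J+1}=\hat f$. With $\Delta_j=f_j-f_{j+1}$ we have $f-\hat f=\sum_{j=0}^J\Delta_j$. We use the convention $0/0=0$. The main step is to show that
$$\mathbf E\int\frac{\Delta_j^2}{q_j}\le\frac{3\cdot2^jw_j^2}{a_jM},\qquad0\le j\le J.\tag{4}$$

*Widths.* At each point, $T_j$ is a nondecreasing, 1-Lipschitz map onto $[l_j(x),u_j(x)]$. Hence $B_{j+1}$ lies inside $B_j$ and is no wider than the bracket selected in round $j$. A bracket that contains $f$ passes the test of that round almost surely. So $|B_{j+1}|$ is almost surely at most the width of every bracket in $\mathcal B_{j+1}$ that contains $f$. Also $|B_j|\le2\hat K$ and $\mathbf E[\hat K^2]\le K_N^2$. Therefore
$$\mathbf E[|B_j|^2]\le w_j^2,\qquad1\le j\le J.\tag{5}$$
Both $f_j$ and $f_{j+1}$ lie in $B_j$, so almost everywhere
$$|\Delta_j|\le u_j-l_j=|B_j|q_j,\qquad1\le j\le J.\tag{6}$$

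*The case $j=0$.* We have $|\Delta_0|=(|f|-\hat Kq_0)^+$. Thus the left side of (4) is at most
$$\mathbf E\bigl[W_{n_0+1}^2\mathbf 1\{W_{n_0+1}>W_i\text{ for all }i\le n_0\}\bigr].$$
The variables $W_1,\dots,W_{n_0+1}$ are exchangeable, and at most one strictly exceeds all the others. As $n_0+1\le N$, this expectation is at most $K_N^2/(n_0+1)\le K_N^2/(a_0M)$.

*The case $1\le j<J$.* Let $[l,u]$ be the bracket selected in round $j$, and let $E_j=\{x:f(x)\notin[l(x),u(x)]\}$. If none is selected, then $\Delta_j=0$ and we put $E_j=\emptyset$.

For $x\notin E_j$, monotonicity of $T_j$ shows that $f_j(x)\in[l_{j+1}(x),u_{j+1}(x)]$. Now $f_j(x)$ is the point nearest to $f(x)$ in the larger interval $[l_j(x),u_j(x)]$. It is therefore also the nearest point in the smaller interval, that is, $\Delta_j(x)=0$. With $\pi_j=\int_{E_j}q_j$, inequality (6) gives
$$\int\Delta_j^2/q_j\le|B_j|^2\pi_j.\tag{7}$$

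Condition on the earlier rounds, which determine $B_j$, and put $H=2^{j+1}$. A fixed bracket that misses $f$ on a set of $q_j$-probability greater than $t$ passes the test with probability at most $(1-t)^{n_j}$. By (1), the conditional probability of $\pi_j>t$ is at most $e^H(1-t)^{n_j}$. If $t_0=H/(n_j+1)\le1$, the conditional mean of $\pi_j$ is consequently at most
$$t_0+\int_{t_0}^1e^H(1-t)^{n_j}dt=t_0+\frac{e^H(1-t_0)^{n_j+1}}{n_j+1}\le\frac{H+1}{n_j+1}\le\frac{3\cdot2^j}{a_jM}.$$
If $t_0>1$, the same final bound follows from $\pi_j\le1$. Together with (5) and (7) this proves (4).

*The case $j=J$.* By (5) and (6) the left side of (4) is at most $w_J^2$. This suffices because $2^J\ge M$.

*Conclusion.* Each $\Delta_j$ vanishes almost everywhere on $\{q_j=0\}$. Hence $f-\hat f$ vanishes almost everywhere on $\{\hat q=0\}$, and $\hat I_\varphi$ is unbiased given Step 1. By the Cauchy–Schwarz inequality,
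$$\frac{(f-\hat f)^2}{\hat q}=\frac{(\sum_j\Delta_j)^2}{\sum_ja_jq_j}\le\sum_{j=0}^J\frac{\Delta_j^2}{a_jq_j}.$$
Using (4) we obtain
$$\mathbf E[(\hat I_\varphi-I_\varphi)^2]\le\frac1{N-M}\,\mathbf E\int\frac{(f-\hat f)^2}{\hat q}\le\frac3{M(N-M)}\sum_{j=0}^J\frac{2^jw_j^2}{a_j^2}.$$
Finally, $M(N-M)\ge N^2/5$ for $N\ge2$. ∎

**Proof of Corollary 2.** The right sides of (2) sum to at most $\pi^2/3+1<5$. Hence
$$a_j^{-2}\le25\min\{(j+1)^4,\ (J+1)^2,\ (J+1-j)^4\}.$$
The terms with $j<j_0$ in Theorem 1 contribute at most $CK_N^2N^{-2}$. The others contribute at most $15A^2N^{-2}\sum_j2^{(1-2\alpha)j}a_j^{-2}$.

For $\alpha>1/2$, the first entry of the minimum bounds this sum by a constant. For $\alpha=1/2$, the second bounds it by $25(J+1)^3$. For $\alpha<1/2$, the third bounds it by
$$25\cdot2^{(1-2\alpha)J}\sum_{i\ge0}(i+1)^42^{-(1-2\alpha)i}\le CN^{1-2\alpha}.\qquad∎$$

**Proof of Theorem 3.** We use the theorem of Kolmogorov and Tikhomirov: the unit ball of $\|\cdot\|_\gamma$ on $[0,1]^\nu$ has an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-\nu/\gamma})$ elements, where $C=C(\nu,\gamma)$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

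First consider one cube with $m_z=1$. We claim that for every $\varepsilon>0$ the restrictions of the members of $\mathcal P$ to this cube are covered by at most $\exp(C_1\varepsilon^{-1/\alpha})$ brackets of width at most $C_2\varepsilon$. For $\varepsilon\ge1$ the single bracket $[-1,1]$ suffices.

For $\varepsilon<1$, choose net elements $\hat\psi_i$ and $\hat g_\sigma$ within $\varepsilon$ of $\psi_i$ and $g_\sigma$. If $d=1$, use a grid in $[-L,L]$ for the $\hat\psi_i$. Define $\hat\sigma(x)$ from the $\hat\psi_i$, and let
$$V=\bigcup_{i=1}^k\{x:|x_{e_i}-\hat\psi_i(x_{-e_i})|\le\varepsilon\}.$$
This set has volume at most $2k\varepsilon$, and $\hat\sigma=\sigma$ outside it. Take the bracket equal to $[-1,1]$ on $V$ and to $[\hat g_{\hat\sigma}-\varepsilon,\hat g_{\hat\sigma}+\varepsilon]$ elsewhere. It contains $f$ and has width at most $(4k+2)\varepsilon$. It is determined by $k$ directions and $k+2^k$ net elements. Since $d/s\le1/\alpha$ and $(d-1)/\beta\le1/\alpha$, the claim follows.

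Now let $\Sigma=\sum_zm_z^{1/(1+\alpha)}$ and $\lambda>0$. On a cube with $m_z>0$, use the brackets just constructed with $\varepsilon_z=\lambda m_z^{-\alpha/(1+\alpha)}$, multiplied by $m_z$. On the other cubes use $[0,0]$. Only finitely many $\varepsilon_z$ are less than one, and $\sum_zm_z\le\Lambda$. Combining the choices on all cubes therefore gives a finite cover of $\mathcal P$ by integrable brackets.

Their widths are at most $C_2\sum_zm_z\varepsilon_z=C_2\lambda\Sigma$. The logarithm of their number is at most $C_1\sum_z\varepsilon_z^{-1/\alpha}=C_1\lambda^{-1/\alpha}\Sigma$. Let $\mathcal B_j$ be this cover for $\lambda=(C_1\Sigma2^{-j})^\alpha$. Then (1) holds, and Assumption 2 holds with $j_0=2$ and $A=C_2C_1^\alpha\Lambda$. Moreover $K_N\le\sum_zm_z\le\Lambda$. Corollary 2 completes the proof. ∎

The lower bounds rest on one lemma.

**Lemma 8.** *Let $\phi_{i,t}\ge0$, for $1\le i\le n$ and $1\le t\le r_i$, be functions with $\int\phi_{i,t}=v_i$, no two of which are positive at the same point. Suppose that, for some integrable $f^*$, the class $\mathcal F$ contains $f^*+\sum_i\xi_i\phi_{i,t_i}$ for all $\xi_i\in\{0,1\}$ and all $t_i$. Then*
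$$R_N(\mathcal F)\ge\frac18\sum_iv_i^2-\frac N2\max_i\frac{v_i^2}{r_i}.$$

*Proof.* Choose all $\xi_i$ and $t_i$ independently and uniformly. Say that $i$ is *hit* if the method evaluates $f$ at a point where $\phi_{i,t_i}>0$. Condition on the internal randomness of the method, on all $t_i$, and on the observed values. This fixes the output, while the $\xi_i$ that were not hit remain independent fair coins. The average MSE is therefore at least
$$\frac14\sum_iv_i^2\,\mathbf P(i\text{ is not hit}).\tag{8}$$

Let $N_i$ count the evaluations at which $\sum_t\phi_{i,t}>0$. Until $i$ is hit, the method runs as it would with $\xi_i=0$, and that run does not depend on $t_i$. So a hit occurs among the first $\lfloor r_i/2\rfloor$ of these evaluations with probability at most $1/2$. By Markov's inequality, $\mathbf P(N_i>r_i/2)\le2\mathbf E[N_i]/r_i$. Hence
$$\mathbf P(i\text{ is not hit})\ge1/2-2\mathbf E[N_i]/r_i.$$
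Insert this in (8) and use $\sum_iN_i\le N$. ∎

**Proof of Theorem 4.** Let $(\nu,\gamma)$ be $(d,s)$ or, if $d\ge2$, $(d-1,\beta)$. Fix a nonzero $C^\infty$ function $\theta\ge0$ with compact support in $(0,1)^\nu$. For an integer $b\ge1$, the functions
$$\theta_i(x)=b^{-\gamma}\theta(bx-i),\qquad i\in\{0,\dots,b-1\}^\nu,$$
have disjoint supports and integral $b^{-\gamma-\nu}\int\theta$. Any combination of them with coefficients in $[0,1]$ has derivatives of order $l\le\lceil\gamma\rceil$ bounded by $Cb^{l-\gamma}$. Its norm $\|\cdot\|_\gamma$ is thus bounded uniformly in $b$. Scale $\theta$ so that this bound is $1/2$. In particular, $\theta\le1/2$.

(a) On the cube indexed by $z$, use the functions
$$m_z\sum_i\xi_i\theta_i(x)\qquad\text{or}\qquad m_z\mathbf 1\Bigl\{x_d\le\tfrac12+\sum_i\xi_i\theta_i(x_{-d})\Bigr\},$$
the first if $\alpha=s/d$ and the second otherwise. Both satisfy Assumption 3 and have the form required in Lemma 8 with $r_i=1$. In both cases $\gamma/\nu=\alpha$.

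Given $n\ge1$, take $b=\lceil n^{1/\nu}\rceil$ and reduce the heights of the $\theta_i$ as needed. The cube then accommodates $n$ perturbations with any common integral $v\le c_1m_zn^{-1-\alpha}$, where $c_1=2^{-\gamma-\nu}\int\theta$.

Let $F\subset\mathbb Z^d$ be finite with $\Sigma_F=\sum_{z\in F}m_z^{1/(1+\alpha)}>0$. Set $f=0$ on the other cubes. In the cube $z\in F$ place $\lfloor9Nm_z^{1/(1+\alpha)}/\Sigma_F\rfloor$ perturbations with integral $v=c_1\{\Sigma_F/(9N)\}^{1+\alpha}$. For $N\ge\#F$ there are at least $8N$ in total, and Lemma 8 gives
$$R_N(\mathcal P)\ge Nv^2/2=c\,\Sigma_F^{2+2\alpha}N^{-1-2\alpha}.$$
Let $N\to\infty$, and then let $F$ increase to $\mathbb Z^d$.

(b) Divide the cube indexed by $z$ into $r_1=8N$ equal slabs perpendicular to the first axis. Each slab is the difference of two sets $S_i$ with constant $\psi_i$. Let $\phi_{1,t}$ be $m_z$ times the indicator of the $t$th slab. Lemma 8 with $n=1$, $f^*=0$ and $v_1=m_z/(8N)$ gives $R_N(\mathcal P)\ge v_1^2/16$.

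(c) Take $(\nu,\gamma)=(d-1,\beta)$ and $b=\lceil(2N)^{1/(\beta+d-1)}\rceil$. Let $f$ vanish outside the cube indexed by $z$, and on that cube let it equal
$$m_z\mathbf 1\Bigl\{x_d\le\tfrac12tb^{-\beta}+\sum_i\xi_i\theta_i(x_{-d})\Bigr\},$$
with $t$ uniform on $\{0,\dots,\lfloor b^\beta\rfloor\}$. The regions controlled by $\xi_i$ are disjoint for distinct pairs $(t,i)$, and each perturbation has integral $v=m_zb^{-\beta-d+1}\int\theta$.

The nodes are independent of $t$, so the expected number of indices hit is at most $Nb^{-\beta}\le b^{d-1}/2$. Apply (8) conditionally on $t$ and average. The MSE is at least
$$v^2b^{d-1}/8\ge c\,m_z^2N^{-1-\beta/(\beta+d-1)}.$$

(d) For each $j\ge1$ take $2^j$ intervals of length $2^{-3j/2}$, called the blocks of level $j$. Their total length is less than 3, so they can be placed disjointly in $[0,3]$. Let $\mathcal G$ consist of the indicators of sets formed by one subinterval, possibly empty, of each block.

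To construct brackets, fix $n\ge1$. Divide each block of level $j\le n$ into $2^{n-j}$ equal cells, and record the two cells containing the endpoints of the subinterval. Use $[0,1]$ on these cells and on all blocks of level greater than $n$. Elsewhere the indicator is determined by the record. The width is at most
$$\sum_{j\le n}2\cdot2^{j/2-n}+\sum_{j>n}2^{-j/2}\le C2^{-n/2}.$$
The logarithm of the number of brackets is at most $\sum_{j\le n}2^{j+1}(n-j)\log2\le2^{n+2}$. Taking these brackets as $\mathcal B_{n+2}$ gives Assumption 2 with $\alpha=1/2$ and $j_0=3$.

For the lower bound let $n=\lfloor\frac12\log_2N\rfloor$, and choose the integer $\tau$ with $8N\le n2^\tau<16N$. Then $\tau\ge n$, because $n2^n\le N$. Divide each block of level $j\le n$ into $r=2^{\tau-j}$ intervals of length $v=2^{-j/2-\tau}$, and use their indicators in Lemma 8. Every block has $v^2/r=2^{-3\tau}$, and the sum of $v^2$ over the blocks is $n2^{-2\tau}$. Hence
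$$R_N(\mathcal G)\ge2^{-3\tau}\Bigl(\frac{n2^\tau}8-\frac N2\Bigr)\ge\frac N2\Bigl(\frac n{16N}\Bigr)^3.\qquad∎$$

**Proof of Corollary 7.** By Bronshtein's theorem, the indicators of convex subsets of $[0,1]^d$, $d\ge2$, are covered by $\exp(C\varepsilon^{-(d-1)/2})$ brackets of width at most $\varepsilon$ (van der Vaart and Wellner 1996, Corollary 2.7.9). For $f\in\mathcal U$ and an integer $n\ge1$,
$$0\le f-\frac1n\sum_{i=1}^n\mathbf 1\{f\ge i/n\}\le\frac1n.$$
Bracket each indicator with $\varepsilon=1/n$. This covers $\mathcal U$ by $\exp(Cn^{(d+1)/2})$ brackets of width at most $2/n$. Corollary 2 applies with $\alpha=2/(d+1)$, which is less than $1/2$ when $d\ge4$.

For the lower bound take $n$ concentric balls in the cube, with radii $1/4+i/(4n)$, $1\le i\le n$. A cap of height $1/(8n)$ in one of these balls has angular radius of order $n^{-1/2}$ and volume of order $n^{-(d+1)/2}$. Each ball therefore has at least $cn^{(d-1)/2}$ disjoint caps, and these do not meet the smaller balls.

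Removing any selection of the caps leaves nested convex sets, so the average of their indicators belongs to $\mathcal U$. Lemma 8 applies with $r_i=1$, with at least $cn^{(d+1)/2}$ indices, and with all $v_i$ of order $n^{-(d+3)/2}$. Take $n=\lceil C'N^{2/(d+1)}\rceil$ with $C'$ large. The first term in the lemma is then at least twice the second, and $R_N(\mathcal U)\ge c'n^{-(d+5)/2}\ge c''N^{-1-4/(d+1)}$. ∎

## APPENDIX B

**Proof of Theorem 6.** Let $h\le1$ be a power of two. Divide the unit cube into *cells* of side $h$, and each cell into *bins* of side $h^{\lceil s\rceil}$. A *model* for a cell consists of directions $e_1,\dots,e_k$ and polynomials $\hat\psi_i$, $\hat g_\sigma$ of degree at most $\lceil s\rceil-1$. The polynomials are expanded about the center of the cell, with coefficients that are integer multiples of $h^s$ in $[-L-1,L+1]$. There are at most $(2/h)^C$ models per cell.

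For $f\in\mathcal P_0$, consider the model obtained by rounding the Taylor coefficients of the true $\psi_i$ and $g_\sigma$. The Taylor remainders and rounding errors are $\mathcal O(h^s)$. The polynomials have bounded gradients, and bins have diameter $\mathcal O(h^s)$. So there is $C_3=C_3(d,s,L)$ such that, with $\eta=C_3h^s$ and for all $x$ in a bin with center $y$,
$$|g_\sigma(x)-\hat g_\sigma(y)|\le\eta,\qquad\bigl|\{x_{e_i}-\psi_i(x_{-e_i})\}-\{y_{e_i}-\hat\psi_i(y_{-e_i})\}\bigr|\le\eta.\tag{9}$$

Every model defines a histogram bracket on its cell. A bin receives $[-1,1]$ if $|y_{e_i}-\hat\psi_i(y_{-e_i})|\le\eta$ for some $i$. Otherwise it receives the interval with center $\hat g_{\hat\sigma(y)}(y)$ and radius $\eta$.

By (9), the rounded Taylor models give a bracket that contains $f$. Its bins of the first kind lie in $\bigcup_i\{|x_{e_i}-\psi_i(x_{-e_i})|\le2\eta\}$, which has volume at most $4k\eta$. Its width is therefore at most $(8k+2)\eta$.

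Choosing one model in each cell gives at most $\exp\{C_4h^{-d}\log(2/h)\}$ brackets. Let $\mathcal B_j$ be this family for the smallest $h$ with $C_4h^{-d}\log(2/h)\le2^j$. Such an $h$ exists for all $j$ from some constant $j_0$ on, and the earlier lists are left empty. Then $\log(2/h)\le Cj$, and minimality gives $h^d\le Cj2^{-j}$. Since $j\le\log_2N$, Assumption 2 holds with $\alpha=s/d$ and $A=C(\log N)^{s/d}$. With uniform $q_0$ we have $K_N\le1$, and Corollary 2 gives the stated MSE.

It remains to count operations. The width of a bracket is a sum over cells, and each observation constrains only its own cell. A narrowest admissible bracket is thus found by trying all models in each cell separately. Throughout, $h^{-d}\le CN$, so the numbers of cells, models and bins are polynomial in $N$. The grids are nested, and all of $B_j$, $q_j$, $\hat f$ and $\hat q$ are histograms on the finest grid, which has $\mathcal O(N^{\lceil s\rceil})$ bins. Clipping, integration and sampling by inversion therefore take polynomial time as well. ∎
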